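# A ONE-HALF LAW FOR UNSUPPORTED OPTIMA IN MULTIPLE OBJECTIVE PROGRAMS WITH INDEPENDENT UNIFORM CRITERIA

Claude

*Autonomous unpublished manuscript*

Let $n$ criterion vectors be drawn independently and uniformly from the $k$-dimensional cube. For large $n$, the share of nondominated vectors that are supported is exponentially small in $k$. We prove that, nevertheless, for all $k$ and $n$ and every coordinatewise increasing utility function chosen independently of the vectors, the optimal vector is supported with probability greater than one half. The constant is best possible: weighted Tchebycheff metrics approach it when $k\to\infty$ and $n$ is large enough. In the same regime, the chance that a randomly weighted augmented metric returns an unsupported vector has a Gaussian cutoff at $\rho$ of order $k^{-5/2}/\log k$. The one-half bound extends to independent criteria whose densities are nondecreasing toward the ideal vector, but not to all independent criteria.

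*Key words:* Multiple Objective Programming, Unsupported Solutions, Tchebycheff Metrics, Random Polytopes.

## 1. Introduction

This paper asks how often the decision-maker's optimum is out of reach of weighted sums in the discrete multiple objective program

$$\max\ \{z_1\},\ \ldots,\ \max\ \{z_k\},\qquad \text{s.t. } z\in Z=\{z^1,\dots,z^n\}\subset R^k .$$

A vector of $Z$ is *supported* if it maximizes $w^{\mathrm T}z$ over $Z$ for some $w>0$, and *unsupported* otherwise. The *optimal* vector maximizes a coordinatewise increasing utility function $U$, which need not be concave. It is nondominated, but it may be unsupported.

Steuer and Choo [14] look for the optimal vector by minimizing the augmented weighted Tchebycheff distance to an ideal vector $z^*$,

$$\max_i\lambda_i(z_i^*-z_i)+\rho\sum_i(z_i^*-z_i),$$

with random weights $\lambda$. They show that every unsupported nondominated vector *can* be computed in this way when $\rho$ is small. We ask how likely it is that such a vector is returned, and how likely it is that one is needed.

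Counting suggests that both events are nearly certain. Take $n$ independent uniform vectors in the cube, with $k$ fixed and $n\to\infty$. The expected number of nondominated vectors is asymptotic to $(\log n)^{k-1}/(k-1)!$ [2]. The expected number of vertices of the convex hull is asymptotic to $k(k+1)^{1-k}(\log n)^{k-1}$ per corner of the cube [1]. Only $O((\log n)^{k-2})$ vectors are nondominated for two corners at once, since such a vector is far from one of them. Thus the supported share of the nondominated set tends to $k!/(k+1)^{k-1}$, which is about $0.15\%$ for ten objectives.

We show that counting is misleading. In this model, with $U$ and $\lambda$ independent of $Z$, the following hold.

1. For every $k$, $n$ and $U$, the optimal vector is unsupported with probability less than $\frac12$ (Theorem 3.2).
2. For $\rho=0$, positive weights and $n$ large enough, the Tchebycheff solution is unsupported with probability $\frac12-O(\log k/\sqrt k)$ (Theorem 4.3). Thus no increasing scalarizing function does asymptotically better at finding unsupported vectors.
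3. For uniformly random weights, $n\ge k^{5k}$ and $\rho k^{5/2}\log k\to\eta$ as $k\to\infty$, this probability tends to $\Phi(-\eta/8)$, where $\Phi$ is the standard normal distribution function (Theorem 4.5).

For independent, identically distributed criteria with power-law behavior at the ideal and exponentially many vectors, we also locate the threshold at which unsupported optima appear. Tchebycheff metrics attain it (Theorem 5.2).

The closest earlier results count vectors. Besides [1, 2], Hsiao, Xu, Calder and Hero [11] bound the supported share for $k=2$, and Calka and Yukich [4] describe the hull near a corner. Sayın [13] observes experimentally that supported vectors represent the nondominated set well, and Bazgan et al. [3] give worst-case approximation factors for them. Dächert, Gorski and Klamroth [6] choose $\rho$ so that no nondominated vector of a discrete bicriteria problem is missed. We know of no earlier bound on the probability that the optimum of an arbitrary utility function is supported. Deciding membership in a random hull from the measure of a half-space is the method of Dyer, Füredi and McDiarmid [7], developed in [8, 9]. There it is applied to a typical point, and here to a point selected by an arbitrary increasing function.

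Section 2 sets up the model and Section 3 proves the one-half bound. Tchebycheff metrics are analyzed in Section 4 and other distributions in Section 5. Section 6 works out an example, and Section 7 concludes.

## 2. The random criterion set and its optimal vector

Let $k,n\ge2$. We fix $z^*$ and work with the deviations $d^j=z^*-z^j\in R^k_+$. The $nk$ numbers $d^j_i$ are independent, and $d_i^j$ has a continuous distribution function $F_i$ with $F_i(0)=0$. Let $\mu$ be the law of $d^j$.

In the *concave model*, every $F_i$ is concave on $[0,\infty)$. This covers uniform, exponential and half-normal deviations. In the *uniform model*, $F_i(x)=x$ on $[0,1]$. There $z^*$ exceeds the best value of each objective by an amount of order $1/n$, which plays the part of $\epsilon_i$ in [14].

A *loss function* is a Borel function $s$ on $R_+^k$, nondecreasing in each coordinate, such that $s(d^1)$ has no atoms. If $U$ is Borel and strictly increasing in each coordinate, then $-U(z^*-d)$ is a loss function by Fubini's theorem. So is

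$$s_{\lambda,\rho}(d)=\max_i\lambda_id_i+\rho\sum_id_i\qquad(\lambda>0,\ \rho\ge0).$$

A random loss function is always independent of $Z$. Almost surely $s$ has a unique minimizer $y$ among the $d^j$. We call $d^j$ supported when $z^j$ is, and put

$$q(s)=P(y\text{ is unsupported}).$$

Let $\tau(x)=\mu\{d\mid s(d)\le s(x)\}$ and $D_v=\{x\mid\tau(x)\le v\}$. Then $\mu(D_v)=v$, and $D_v$ is a *down-set*: with $x$ it contains every $x'$ such that $0\le x'\le x$. The $\tau(d^j)$ are independent and uniform on $[0,1]$. Let $\tau_1<\dots<\tau_n$ be their order statistics. We use three standard facts.

(a) Given $y$, the other $n-1$ vectors are independent with law $\mu$ conditioned on the complement of $D_{\tau(y)}$.

(b) Given $\tau_{j+1}=v$, the $j$ best vectors, in random order, are independent with law $\mu(\cdot\mid D_v)$.

(c) For $T>0$, $P(n\tau_j>T)\le j/T$ and $P(n\tau_1<1/T)\le1/T$.

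For a fixed point $x$, the phrase "$x$ is supported" refers to the set $\{x,d^2,\dots,d^n\}$. The first lemma passes from fixed points to the best vectors.

**Lemma 2.1.** *Suppose that each point of a Borel set $A$ is supported with probability at most $\delta$. Then the probability that one of the $j$ best vectors lies in $A$ and is supported is at most $2\sqrt{j\delta}$. The same holds with "unsupported" in both places.*

**Proof.** The expected number of supported $d^l\in A$ with $n\tau(d^l)\le T$ is at most $T\delta$. By (c), the probability in question is at most $T\delta+j/T$. Take $T=\sqrt{j/\delta}$. ∎

Put

$$c_k=\frac{k^k}{k!},\qquad V(x)=n\,c_k\prod_{i=1}^kF_i(x_i).$$

By Stirling's formula, $\log c_k=k-O(\log k)$ and $\log c_k<k-\frac12\log(2\pi k)$.

**Lemma 2.2.** *In the concave model, let $0<F_i(x_i)<1$ for all $i$. Then there is a $w>0$ such that $H(x)=\{d\ge0\mid w^{\mathrm T}d\le w^{\mathrm T}x\}$ has measure at most $V(x)/n$. In particular, $x$ is unsupported with probability at most $V(x)$.*

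**Proof.** Let $w_i=F_i'(x_i+)/F_i(x_i)$. This is positive because $F_i$ is concave and $F_i(x_i)<1$. For $d\in H(x)$, concavity gives

$$\sum_i\frac{F_i(d_i)}{F_i(x_i)}\le k+w^{\mathrm T}(d-x)\le k .$$

Under $\mu$ the vector $(F_i(d_i))_i$ is uniform on the cube. Hence $\mu(H(x))$ is at most the volume of the simplex with intercepts $kF_i(x_i)$, which is $V(x)/n$. If no other vector lies in $H(x)$, then $x$ is supported. ∎

The next lemma says that, among down-sets of a given measure, boxes make $V$ stochastically largest. Its proof uses Knothe's triangular map [12].

**Lemma 2.3.** *Let $D$ be a down-set of measure $v>0$, and let $d$ have law $\mu(\cdot\mid D)$. Then there are independent uniform variables $\omega_1,\dots,\omega_k$ on $[0,1]$ such that*

$$\prod_iF_i(d_i)\le v\prod_i\omega_i .$$

**Proof.** The vector $u=(F_i(d_i))_i$ is uniform on a down-set of volume $v$ in the cube. Let $f_i$ be the conditional density of $u_i$ given $u_1,\dots,u_{i-1}$. It is proportional to the volume of a section of a down-set, and so is nonincreasing. The variables $\omega_i=\int_0^{u_i}f_i$ are independent and uniform, and $\omega_i\ge u_if_i(u_i)$. Multiply these inequalities and use $\prod_if_i(u_i)=1/v$. ∎

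## 3. Theory for arbitrary utility functions

Let $G_a$ denote a gamma variable with shape $a$ and scale 1. We use the theorem of Chen and Rubin [5] that its median exceeds $a-\frac13$. The following skewness argument is of the kind used by van Zwet [15].

**Lemma 3.1.** *Let $W$ be symmetric about $0$ and independent of $G_{k-1}$, with $P(W=0)=0$. Then $P(G_{k-1}+W\le\log c_k)<\frac12$.*

**Proof.** Let $m$ be the median of $G_{k-1}$. For $k=2$ we have $\log c_2=\log2=m$. For $k\ge3$ we have $\log c_k<k-\frac12\log 6\pi<k-\frac43<m$. Hence it suffices to show that

$$J(t)=P(G_{k-1}\le m-t)+P(G_{k-1}\le m+t)<1\qquad\text{for all }t>0 .$$

This is clear for $t\ge m$, and $J(0)=1$. On $(0,m)$ the derivative $J'$ has the sign of

$$r(t)=(k-2)\log\frac{m+t}{m-t}-2t ,$$

which is convex with $r(0)=0$. Suppose $J(t_0)\ge1$ for some $t_0\in(0,m)$. Then there are $0<t_1<t_0<t_2<m$ with $r(t_1)\ge0>r(t_2)$. This contradicts convexity. ∎

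**Theorem 3.2.** *In the concave model, $q(s)<\frac12$ for every $k$, every $n$ and every loss function $s$.*

**Proof.** Condition on $y$. Both $H(y)$ and $D_{\tau(y)}$ are down-sets. By Harris' inequality [10], two down-sets are nonnegatively correlated under a product measure. So by (a) and Lemma 2.2, the other vectors fall in $H(y)$ independently, each with probability at most $\mu(H(y))\le V(y)/n$.

Let $B'$ be the minimum of $n$ new independent uniform variables on $[0,1]$. Since $y$ is supported when no other vector falls in $H(y)$,

$$q(s)\le P\Big(B'\le c_k\prod_iF_i(y_i)\Big).$$

By (b) and Lemma 2.3, $\prod_iF_i(y_i)\le\tau_2\,\omega_1\cdots\omega_k$, where the $\omega_i$ are independent, uniform and independent of $\tau_2$. The variable $B=\tau_2\omega_1$ has the law of $\tau_1$, which is the law of $B'$. Also $-\log(\omega_2\cdots\omega_k)$ has the law of $G_{k-1}$. Therefore

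$$q(s)\le P\big(G_{k-1}+\log B'-\log B\le\log c_k\big),$$

with $G_{k-1}$, $B$ and $B'$ independent. As $\log B'-\log B$ is symmetric and has no atoms, Lemma 3.1 applies. ∎

Theorem 3.2 covers the decision-maker's optimum. It also covers each Tchebycheff program in the first iteration of the procedure of [14], run with our $z^*$, since those weights do not depend on $Z$. For many objectives, little is lost in the decision-maker's ranking by keeping only the supported vectors.

**Corollary 3.3.** *In the concave model, the probability that none of the $j$ best vectors is supported is at most $2^{-j}+C_j\log k/\sqrt k$, where $C_j$ depends only on $j$.*

**Proof.** We may assume $n>j$. By Lemmas 2.1 and 2.2, outside an event of probability $2\sqrt{j/k}$, each of the $j$ best vectors with $V\le1/k$ is supported. By (b) and Lemma 2.3, their values of $V$ are at most $n\tau_{j+1}c_k\exp(-G^{(l)})$, where $G^{(1)},\dots,G^{(j)}$ are independent copies of $G_k$. By (c), $n\tau_{j+1}\le k$ outside an event of probability $(j+1)/k$.

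Off these two events, all $j$ vectors can be unsupported only if every $G^{(l)}$ is less than $k+2\log k$. By the Berry–Esseen theorem, this has probability $(\frac12+O(\log k/\sqrt k))^j$. ∎

## 4. For weighted and augmented weighted Tchebycheff metrics

Throughout this section we use the uniform model. We first prove a converse to Lemma 2.2.

**Lemma 4.1.** *Let $x\in(0,1/k]^k$ and $V(x)\ge k^4$. Then $x$ is supported with probability $O(1/k)$.*

**Proof.** The simplex $\Delta=\{d\ge0\mid\sum_id_i/x_i\le k\}$ lies in the cube and has volume $V(x)/n$. The number of $d^2,\dots,d^n$ in $\Delta$ is binomial with mean at least $k^4/2$. It is therefore at least $k^4/4$ with probability $1-O(k^{-4})$.

Given their number, these vectors are independent and uniform on $\Delta$. Their $i$th coordinates have mean $kx_i/(k+1)$ and variance at most $x_i^2$. By Chebyshev's inequality, their average is strictly less than $x$ in all coordinates, except with probability $4k(k+1)^2/k^4$. When it is, $x$ minimizes no positive weighted sum. ∎

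Lemmas 2.1, 2.2 and 4.1 give, for every loss function,

$$\big|q(s)-P(V(y)>1)\big|\le P\big(k^{-1}<V(y)<k^4\big)+P\big(\max_iy_i>k^{-1}\big)+O(k^{-1/2}).\tag{4.2}$$

**Theorem 4.3.** *Let $\lambda>0$, $\kappa=\max_i\lambda_i/\min_i\lambda_i$ and $n\ge k(\kappa k)^k$. Then, for an absolute constant $C$,*

$$\frac12-\frac{C\log k}{\sqrt k}\le q(s_{\lambda,0})<\frac12 .$$

*In particular, the constant $\frac12$ in Theorem 3.2 cannot be lowered.*

**Proof.** By (c), $1/k\le n\tau_2\le k$ with probability $1-O(1/k)$. Condition on such a value of $\tau_2$. The sublevel sets of $s_{\lambda,0}$ are boxes with sides proportional to $1/\lambda_i$. The box of volume $\tau_2$ has sides at most $\kappa\tau_2^{1/k}\le1/k$, and so lies in the cube.

By (b), $y$ is uniform on this box. Hence $\prod_iy_i$ has the law of $\tau_2\exp(-G_k)$, and

$$\log V(y)=k-G_k+O(\log k).$$

The Berry–Esseen theorem and (4.2) give the lower bound. The upper bound is Theorem 3.2. ∎

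Augmentation tilts the uniform law on the box, and the next lemma measures the effect on one coordinate. For $\theta\ge0$, let $u$ have density $p_\theta(u)\propto e^{-\theta u}$ on $[0,1]$. Put

$$\xi_\theta=1+\log\big(u\,p_\theta(u)\big),\qquad b(\theta)=-\mathbb E\,\xi_\theta .$$

**Lemma 4.4.** *The moments $\mathbb E|\xi_\theta|^3$ are bounded, and $\operatorname{Var}\xi_\theta\to\operatorname{Var}\xi_0=1$ as $\theta\to0$. Moreover, for an absolute constant $c>0$,*

$$b(\theta)=\tfrac14\min(1,\theta)+O(\min(1,\theta^2)),\qquad b(\theta)\ge c\min(1,\theta).$$

**Proof.** For $\theta\le1$ we have $\frac12\le p_\theta\le2$. For $\theta\ge1$, the variable $x=\theta u$ has density at most $2e^{-x}$, and $|\xi_\theta|\le|\log x|+x+2$. These bounds give the moment bound and the continuity of the mean and variance. They also show that $b(\theta)$ tends to $-1-\int_0^\infty(\log x-x)e^{-x}dx$ as $\theta\to\infty$. This limit is Euler's constant, which is positive.

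As $\theta\to0$, $p_\theta(u)=1+\theta(\frac12-u)+O(\theta^2)$. Thus $\mathbb E\log u=-1-\theta/4+O(\theta^2)$ and $\mathbb E\log p_\theta(u)=O(\theta^2)$, which gives the expansion.

Finally, let $\theta>0$. Then $u\,p_\theta(u)<\int_0^up_\theta$, and the right side is uniform on $[0,1]$. So $b(\theta)>0$. Together with continuity and the behavior at $0$ and $\infty$, this gives the lower bound. ∎

**Theorem 4.5.** *Let $\lambda$ be uniform on $\{\lambda\ge0\mid\sum_i\lambda_i=1\}$. Let $k\to\infty$ with $n\ge k^{5k}$ and $\rho\ge0$, and suppose that $\rho\,k^{5/2}\log k\to\eta\in[0,\infty]$. Then*

$$q(s_{\lambda,\rho})\to\Phi(-\eta/8).$$

**Proof.** Write $s=s_{\lambda,\rho}$. We use $O_P$ and $o_P$ for orders in probability, and "w.h.p." for "with probability tending to 1".

*Step 1: Reduction to a sublevel set.* W.h.p. $\min_i\lambda_i\ge k^{-3}$ and $1/k\le n\tau_2\le k$. In that case

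$$(k^{-3}+\rho)\|d\|_\infty\le s(d)\le(1+k\rho)\|d\|_\infty ,$$

and the ratio of the two constants is at most $k^3$. So the sublevel set of volume $\tau_2$ lies in a cube $[0,\ell]^k$ with $\ell=k^3\tau_2^{1/k}\le1/k$. In particular $\max_iy_i\le1/k$.

Let $Y$ be uniform on $K=\{d\ge0\mid s(d)\le1\}$. By (b) and homogeneity, given $\lambda$ and $\tau_2$ as above, $\prod_iy_i/\tau_2$ has the law of $Q=\prod_iY_i/\operatorname{vol}K$. We may therefore write

$$\log V(y)=k+\log Q+O_P(\log k).$$

*Step 2: Making the coordinates independent.* Condition on $\lambda$. Let $R$ be a copy of $G_{k+1}$ independent of $Y$, with density $g_R$, and put $X=RY$. The pair $(X,R)$ has density

$$\frac{g_R(r)}{r^k\operatorname{vol}K}=f(x)\,e^{-(r-s(x))}\quad\text{on }\{r\ge s(x)\},\qquad\text{where } f(x)=\frac{e^{-s(x)}}{k!\operatorname{vol}K}.$$

So $X$ has density $f$, and $R-s(X)$ is a standard exponential variable independent of $X$. In particular $s(X)=k(1+o_P(1))$.

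Let $M=\max_i\lambda_iX_i+E_0$, with $E_0$ a new standard exponential variable, and let $g_M$ be the density of $M$. The density of $(X,M)$ is proportional to

$$e^{-m}\prod_ie^{-\rho x_i}\,\mathbf 1\{0\le x_i\le m/\lambda_i\}.$$

Given $M$, the variables $\lambda_iX_i/M$ are therefore independent with densities $p_{\theta_i}$, where $\theta_i=\rho M/\lambda_i$. Let $f_i$ be the conditional density of $X_i$ given $M$. Then

$$Q=\frac{f(X)\,e^{-(R-s(X))}}{g_R(R)}\prod_iX_i,\qquad f(X)\,e^{-E_0}=g_M(M)\prod_if_i(X_i).$$

Both $R$ and $M$ have mean at most $k+1$. Both have density at most 1, being sums with an independent standard exponential term. Hence

$$P\big(g_M(M)<k^{-2}\big)\le P(M>k^{3/2})+k^{-1/2}\to0,$$

and likewise for $R$. Taking logarithms, we obtain

$$\log V(y)=\sum_i\big(1+\log(X_if_i(X_i))\big)+O_P(\log k).\tag{4.6}$$

Given $\lambda$ and $M$, the summands are independent with the laws of $\xi_{\theta_i}$.

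*Step 3: The drift.* Write $\lambda_i=E_i/\sum_lE_l$ with $E_1,\dots,E_k$ independent standard exponentials. Put

$$\varepsilon=\rho k^2,\qquad\varepsilon'=\rho M\sum_lE_l,\qquad\Psi(t)=\sum_i\min(1,t/E_i),$$

so that $\theta_i=\varepsilon'/E_i$. The function $\Psi$ is nondecreasing, and $\Psi(\gamma t)\le\gamma\Psi(t)$ for $\gamma\ge1$. For nonrandom $t\in(0,\frac12]$, direct integration gives

$$\mathbb E\Psi(t)=kt\big(\log(1/t)+O(1)\big),\qquad\operatorname{Var}\Psi(t)\le\mathbb E\sum_i\min(1,t^2/E_i^2)\le2kt .$$

It follows that, for nonrandom $t=t_k\ge 0$,

$$t\sqrt k\log k\to L<\infty\quad\Longrightarrow\quad\Psi(t)=\tfrac12L\sqrt k+o_P(\sqrt k).\tag{4.7}$$

The conditional mean of $\rho X_i$ is at most $\min(1,\theta_i)$. Hence

$$s(X)-\rho\sum_iX_i\le M\le s(X)+E_0,\qquad\mathbb E\Big[\rho\sum_iX_i\,\Big|\,\lambda,M\Big]\le\Psi(\varepsilon').\tag{4.8}$$

*Case 1: $\eta<\infty$.* By the upper bound on $M$, w.h.p. $\varepsilon'\le2\varepsilon$. Thus $\Psi(\varepsilon')=O_P(\sqrt k)$ by (4.7). Now (4.8) and Markov's inequality give $M=k(1+o_P(1))$, so $\varepsilon'=\varepsilon(1+o_P(1))$. Therefore

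$$\Psi(\varepsilon')=\tfrac12\eta\sqrt k+o_P(\sqrt k),\qquad\sum_i\min(1,\theta_i^2)=O_P(k\varepsilon)=o_P(\sqrt k).$$

By Lemma 4.4, the sum in (4.6) has conditional mean $-\frac18\eta\sqrt k+o_P(\sqrt k)$. For each $\delta>0$ only $o_P(k)$ of the $\theta_i$ exceed $\delta$, so its conditional variance is $k(1+o_P(1))$. By Lyapunov's theorem, $k^{-1/2}\log V(y)$ converges in law to a normal variable with mean $-\eta/8$ and variance 1. The result follows from (4.2).

*Case 2: $\eta=\infty$.* Fix $L>0$ and consider the event $\Psi(\varepsilon')\le L\sqrt k$. Outside a part of this event whose probability tends to 0, (4.8) and Markov's inequality give $M\ge k/2$ and $\varepsilon'\ge\varepsilon/3$. For large $k$ we then have $\varepsilon'\ge4L/(\sqrt k\log k)$. By (4.7), $\Psi$ at this last value is $2L\sqrt k+o_P(\sqrt k)$. So the event has probability tending to 0.

By Lemma 4.4, the conditional mean of the sum in (4.6) is at most $-c\Psi(\varepsilon')$, and its conditional variance is $O(k)$. Hence $k^{-1/2}\log V(y)\to-\infty$ in probability, and (4.2) gives $q(s)\to0$. ∎

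At the cutoff, $\rho\sum_iX_i=O_P(\sqrt k)$ while $s(X)\sim k$. The augmentation term thus suppresses unsupported solutions while it is still a vanishing part of the objective function.

## 5. For other distributions of the criteria

Now let all $F_i$ equal one function $F$, strictly increasing on $[0,1]$ with $F(1)=1$. We assume that, for some $a>0$,

$$C^{-1}x^a\le F(x)\le Cx^a\qquad(0\le x\le1).$$

Beta distributions are examples. Constants may depend on $F$. We let $k\to\infty$ with $\log n=(\beta+o(1))k$ for a fixed $\beta>0$.

Let $X$ have distribution function $F$, and put

$$\mathcal L(\theta)=\mathbb Ee^{-\theta X},\qquad I(x)=\sup_{\theta\ge0}\{-\theta x-\log\mathcal L(\theta)\},\qquad\chi(x)=I(x)+\log F(x).$$

Our assumption implies that $\mathcal L(\theta)$ is within constant factors of $(1+\theta)^{-a}$. The function $\chi$ is bounded on $(0,1]$. Indeed, $\mathcal L(\theta)\ge F(x)e^{-\theta x}$ gives $\chi\le0$, and the choice $\theta=1/x$ gives a lower bound. Define

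$$h(t)=\mathbb E\big[I(X)\mid F(X)\le e^{-t}\big]-t=1+\mathbb E\big[\chi(X)\mid F(X)\le e^{-t}\big]\qquad(t\ge0).$$

Then $h$ is bounded and continuous. Let $\hat h$ be its greatest convex minorant on $[0,\infty)$.

Lemma 5.1 is a one-sided version of the estimates in [7, 9]. We include a proof because the deviations need not be symmetrically distributed.

**Lemma 5.1.** *Fix $c>0$. The following hold uniformly in $x\in(0,1]^k$.*

(i) *If $\sum_iI(x_i)\ge(\beta+c)k$, then $x$ is unsupported with probability $o(1)$.*

(ii) *If $\sum_iI(x_i)\le(\beta-3c)k$ and $\min_ix_i\ge k^{-2/a}$, then $x$ is supported with probability $o(1)$.*

**Proof.** (i) Choose $\theta_i>0$ attaining $I(x_i)$ to within $1/k$. By Markov's inequality, $\mu\{d\mid\theta^{\mathrm T}d\le\theta^{\mathrm T}x\}\le\exp(1-\sum_iI(x_i))=o(1/n)$.

(ii) Let $x'=(1-\delta)x$ with $0<\delta\le\frac12$, and let $\theta_i\ge0$ attain $I(x_i')$. Let $\nu$ be the product measure with density

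$$\frac{d\nu}{d\mu}(d)=\prod_i\frac{e^{-\theta_id_i}}{\mathcal L(\theta_i)}=\exp\sum_i\big(I(x_i')-\theta_i(d_i-x_i')\big).$$

Under $\nu$, the mean of $d_i$ is at most $x_i'$, with equality if $\theta_i>0$. The mean of $e^{\theta_id_i/2}$ is $\mathcal L(\theta_i/2)/\mathcal L(\theta_i)$, which is bounded. So $\theta_ix_i'$ and the second moment of $\theta_id_i$ are bounded. Since $I(x_i')\le I(x_i)+\theta_i(x_i-x_i')$, we can fix $\delta$ so that $\sum_iI(x_i')\le(\beta-2c)k$.

Let $A=\{d\mid\sum_i\theta_i(d_i-x'_i)\ge-ck\}$. The variables $\theta_id_i$ are nonnegative with bounded second moments. Chernoff's bound, with $e^{-t}\le1-t+t^2/2$ for $t\ge0$, gives $\nu(A)\ge1-e^{-c'k}$ for some $c'>0$. For large $k$, the measure $\nu'=\nu(\cdot\mid A)$ therefore has $\mu$-density at most $2e^{(\beta-c)k}$. Its $i$th coordinate has mean at most $x_i-\frac12\delta k^{-2/a}$.

Retain each of $d^2,\dots,d^n$ independently, with probability equal to this density divided by $2e^{(\beta-c)k}$. W.h.p. at least $e^{ck/2}$ vectors are retained. Given their number, they are independent with law $\nu'$. By Chebyshev's inequality, w.h.p. their average is strictly less than $x$ in every coordinate, and then $x$ is unsupported. ∎

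**Theorem 5.2.** *Let $F$ and $n$ be as above.*

(i) *If $\hat h(\beta)>0$, then $\sup_sq(s)\to0$, the supremum being over all loss functions.*

(ii) *If $\hat h(\beta)<0$, there are weights $\lambda>0$, taking at most two values, for which $q(s_{\lambda,0})\to1$.*

**Proof.** (i) Condition on $\tau_2=v$, where w.h.p. $v\le k/n$. As in Lemma 2.3, the variables $u_i=F(y_i)$ have nonincreasing conditional densities $f_i$ with $\prod_if_i(u_i)=1/v$.

By Khinchine's representation, a nonincreasing density on $[0,1]$ is a mixture of uniform densities on intervals $[0,\ell]$ with $0<\ell\le1$. We may thus generate the $u_i$ in turn as $u_i=\ell_i\omega_i$. Here $\ell_i$ is drawn from the mixing law of $f_i$, and $\omega_i$ is a new uniform variable. Given the past and $\ell_i$, the mean of $\ell_if_i(u_i)$ is $\int_0^{\ell_i}f_i\le1$. Hence $\mathbb E\prod_i\ell_i\le v$. With $t_i=-\log\ell_i$, Markov's inequality shows that w.h.p.

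$$\sum_it_i\ge\log n-2\log k=(\beta-o(1))k .$$

The variables

$$I(y_i)-t_i-h(t_i)=-\log\omega_i+\chi(y_i)-h(t_i)$$

are martingale differences with bounded variances. So $\sum_iI(y_i)=\sum_i(t_i+h(t_i))+O_P(\sqrt k)$.

The function $t+h(t)$ is nondecreasing because $I$ is nonincreasing. Its greatest convex minorant $t+\hat h(t)$ is therefore nondecreasing too. By Jensen's inequality, w.h.p.

$$\sum_iI(y_i)\ge\big(\beta+\hat h(\beta)-o(1)\big)k .$$

All estimates are uniform in $s$. Lemmas 5.1(i) and 2.1 complete the proof.

(ii) There are $p\in[0,1]$ and $t',t''\ge0$ with

$$pt'+(1-p)t''=\beta,\qquad ph(t')+(1-p)h(t'')<0 .$$

By continuity we may take $t',t''>0$. Let $t_i=t'$ for $i\le pk$ and $t_i=t''$ otherwise. Put $m_i=F^{-1}(e^{-t_i})$ and take $\lambda_i$ proportional to $1/m_i$.

The sublevel sets are the boxes $\prod_i[0,rm_i]$. For $r=1$ the measure is $e^{-(\beta+o(1))k}$, while $\tau_2=e^{-(\beta+o_P(1))k}$ by (c). Since $F$ is strictly increasing, the box of measure $\tau_2$ has $r=1+o_P(1)$.

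Given $r$, the $y_i$ are independent by (b), each with the law of $X$ conditioned on $X\le rm_i$. The $I(y_i)$ have bounded variances, so

$$\frac1k\sum_iI(y_i)=\beta+ph(t')+(1-p)h(t'')+o_P(1).$$

Also $P(y_i<k^{-2/a}\mid r)=O(k^{-2})$ for $r\ge\frac12$, so w.h.p. $\min_iy_i\ge k^{-2/a}$. Now apply Lemmas 5.1(ii) and 2.1. ∎

Being bounded and convex, $\hat h$ is nonincreasing. If $h$ takes a negative value, then $\hat h$ has at most one zero, and Theorem 5.2 decides every other $\beta$.

**Corollary 5.3.** *Let $F(x)=x^a$. If $a\le1$, then $\sup_sq(s)\to0$ for every fixed $\beta$. If $a>1$, then $q(s_{\lambda,0})\to1$ for equal weights and every sufficiently large fixed $\beta$.*

**Proof.** Put $\phi(a)=1-a+a\log a-\log\Gamma(a+1)$. Then $\phi(1)=0$ and $\phi'(a)=\log a-\Gamma'(a+1)/\Gamma(a+1)<0$.

As $\theta\to\infty$, $\theta^a\mathcal L(\theta)$ increases strictly to $\Gamma(a+1)$. The function $a\log\theta-\theta x$ has its maximum at $\theta=a/x$. It follows that $\chi(x)>\phi(a)-1$. Since the $\theta$ attaining $I(x)$ tends to infinity as $x\to0$, we also have $\chi(x)\to\phi(a)-1$. Thus $h>\phi(a)$ everywhere, and $h(t)\to\phi(a)$ as $t\to\infty$.

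If $a\le1$, then $h$ is positive and continuous. A probability measure on $[0,\infty)$ with mean $\beta$ gives mass at least $\frac12$ to $[0,2\beta]$, so $\hat h(\beta)>0$. If $a>1$, then $h(\beta)<0$ for large $\beta$, and we take $t'=t''=\beta$ in the proof of Theorem 5.2(ii). ∎

Within this family, therefore, the conclusion of Theorem 3.2 holds exactly when $F$ is concave. The case $a=1$ also shows that Theorem 4.3 needs $n$ to grow faster than exponentially in $k$.

## 6. Two-objective example

Let $k=2$, and let the deviations form a Poisson process of unit intensity in the quadrant. This is the local limit of the uniform model at $z^*$. We minimize $s_{\lambda,0}$. An area-preserving rescaling of the axes allows us to take equal weights.

Up to reflection, $y=(T,Tu)$, where $T^2$ is standard exponential and $u$ is independent and uniform. Given $y$, the other points form a Poisson process outside $[0,T]^2$. Put $v=1-u$. Below the line of slope $-\sigma$ through $y$ there are two triangles outside the square. Their areas are $T^2A(\sigma)$ and $T^2B(\sigma)$, where

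$$A(\sigma)=\frac{\max(0,\sigma-v)^2}{2\sigma},\qquad B(\sigma)=\frac{u^2}{2\sigma}.$$

The vector $y$ is supported when the first triangle is empty at the least $\sigma$ for which the second is empty. Averaging over $T$, this has probability

$$\int_0^\infty\frac{-B'(\sigma)\,d\sigma}{(1+A(\sigma)+B(\sigma))^2}=\frac{2v}{1+v^2}+\frac{(1-v)^2}{v^3}\Big(\arctan v-\frac v{1+v^2}\Big).$$

Integrating over $v\in[0,1]$ gives $\log2+\pi/4+\mathcal G-\frac32\approx0.8945$, where $\mathcal G$ is Catalan's constant. So about $10.5\%$ of the Tchebycheff solutions are unsupported, whatever the weights. By comparison, a third of the nondominated vectors are unsupported in the count of Section 1.

## 7. Concluding remarks

With independent uniform criteria, the rarity of supported vectors says little about their value. Whatever the increasing utility function, fixed independently of the vectors, it prefers a supported vector more often than not. Unaugmented Tchebycheff metrics come asymptotically as close to even odds as is possible. With random weights and many objectives and vectors, they keep this property under augmentation only if $\rho=o(k^{-5/2}/\log k)$.

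These statements depend on independence, and we make no claim for criterion sets with combinatorial structure. Corollary 5.3 shows that they also depend on the behavior of the criteria near the ideal vector. We have not determined $\sup_{n,s}q(s)$ in the uniform model for any fixed $k$, nor whether a Tchebycheff metric attains it.
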